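# On the terminal behaviour of optimal nodal controls for gas networks: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal control problem of Gugat and Sokolowski for classical solutions of a gas network near a stationary state. Its objective function contains a piecewise $W^{2,\infty}$-norm of the control. We give a short proof of their theorem that, for a large weight of this norm, optimal controls with a certain structural property vanish near the terminal time. Only part of that property is needed. Just before a late grid point, each component must either vanish, or have an inactive slope constraint and a curvature below its maximum on the grid cell. An example shows that the property has to be understood componentwise.

*2010 Mathematics Subject Classification.* 35R02, 35Q93, 49J20.

*Key words and phrases.* gas network, optimal nodal control, exact penalty, turnpike property.

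## 1. Introduction

This paper concerns the optimal operation of compressors in a pipeline network with quasilinear hyperbolic dynamics. Gugat and Sokolowski [4] minimize the compressor cost plus a nonsmooth regularization term. Their main result, [4, Theorem 9.3], states that for a large regularization weight, an optimal control that satisfies their Property 9.1 is zero near the end of the time interval. (We use the numbering of the preprint version.)

The underlying mechanism is exact penalization: a norm with a large weight dominates a Lipschitz continuous cost, see [1]. For exactly controllable linear systems it is used in [6] to enforce terminal conditions and in [3] to obtain finite-time turnpike results. For gas networks with a quadratic $H^2$ cost, an exponential turnpike property is shown in [2]. We know of no proof of [4, Theorem 9.3] other than the original one.

That proof damps the optimal control with an explicit quintic cutoff. It then distinguishes two cases, each with its own additional hypothesis, in order to pay for the change on the transition interval of the cutoff. We take the idea of damping from [4]. Our observation is that the transition interval can be shrunk before the damping factor is chosen. By continuity, the saving after that interval then pays for the entire change. The two cases, their hypotheses, the polynomial and its derivative estimates all become unnecessary. From the theory of the state equation we use only the standard well-posedness result that is also the starting point of [4].

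One point of interpretation matters. Property 9.1 is written for a vector of controls, whereas the regularization term is a sum over the components. We read the property componentwise, as [4, Remark 9.2] suggests and as the proof in [4] requires. If it is imposed only on a norm of the whole vector, the assertion is false.

Sections 2–4 set up the problem, and Section 5 contains the complete proof. Section 6, which the proof does not use, gives the counterexample to the other reading.

## 2. The networked system

Let $G=(V,E)$ be a finite connected graph whose edges are pipes $[0,L^e]$. The density $\rho^e$, the flow rate $q^e$ and the pressure $p^e=a^2\rho^e$ satisfy

$$
\rho^e_t+q^e_x=0,\qquad q^e_t+\Big(p^e+\frac{(q^e)^2}{\rho^e}\Big)_x=-\frac{\theta^e}{2}\,\frac{q^e|q^e|}{\rho^e}. \tag{2.1}
$$

At one boundary node we prescribe $p^e=p^e_{desi}+u^e(t)$, and at the others $q^e=q^e_{desi}+u^e(t)$. At a compressor node $v\in V_c$, the flow rate has the same value $q^v$ on both sides, and

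$$
(p_{out,v}/p_{in,v})^{R_v}=u^v_{ref}+u^v(t).
$$

At the remaining nodes, mass is conserved and the pressure is continuous.

We collect the functions $u^e$ and $u^v$ in the control $u=(u_1,\dots,u_N)$. A subsonic stationary state $(p_{ref},q_{ref})$ that corresponds to $u=0$ is given. We write $\|y\|_I$ for the norm of a scalar function in $L^\infty(I)$, and $\|u\|_\infty=\max_i\|u_i\|_{(0,T)}$.

## 3. State and control constraints

Let $T>T_0>0$. The control constraints on $[0,T]$ are

$$
\varepsilon_v^{\min}\le u^v_{ref}+u^v(t)\le\varepsilon_v^{\max}\qquad(v\in V_c), \tag{3.1}
$$

$$
|u_i(t)|\le\varepsilon,\qquad |u_i'(t)|\le\varepsilon\qquad(1\le i\le N), \tag{3.2}
$$

where $1\le\varepsilon_v^{\min}\le u^v_{ref}\le\varepsilon_v^{\max}$. In particular, the admissible values of each component form an interval that contains $0$. The state constraint is

$$
\max\{|p^e-p^e_{ref}|,\ |q^e-q^e_{ref}|,\ |p^e_t|,\ |q^e_t|\}\le\varepsilon\quad\text{on }[0,T-T_0]\times[0,L^e],\ e\in E. \tag{3.3}
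$$

The initial state $(\rho_0,q_0)$ lies within distance $\varepsilon$ of the stationary state in $C^1$.

As in [4, Sections 5 and 6], the number $\varepsilon=\varepsilon(T_0)$ is so small that the theory of semi-global classical solutions [5] applies in the following form.

**Well-posedness.** *There are constants $C_c$ and $M$ with the following property. Start at a time $t_1$, either from the initial state or from a state that satisfies the bounds in (3.3). Every $C^1$-compatible control that satisfies (3.2) generates a unique classical solution on $[t_1,t_1+T_0]$, and $|q^e|\le M$. For two such controls $u,\tilde u$ and the same starting state, we have on this interval*

$$
|\tilde p^e-p^e|\le C_c\|\tilde u-u\|_\infty,\qquad |\tilde q^e-q^e|\le C_c\|\tilde u-u\|_\infty. \tag{3.4}
$$

The second kind of starting state is covered because, for subsonic flow, (2.1) expresses the space derivatives through the time derivatives.

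## 4. The optimal control problem

A control $u\in W^{2,\infty}(0,T)^N$ is *feasible* if it satisfies (3.1) and (3.2) and generates a classical solution that satisfies (3.3). Fix $n\in\mathbb N$ and put $I^k=\big(\frac{k-1}{n}T,\frac knT\big)$. For a scalar function $y$ define

$$
\|y\|_n=\sum_{k=1}^n\big(\|y''\|_{I^k}+\|y\|_{I^k}\big). \tag{4.1}
$$

Problem $\mathbf P_{\rm dyn}(T)$ is to minimize

$$
J(u)=F(u)+\gamma\sum_{i=1}^N\|u_i\|_n \tag{4.2}
$$

over the feasible controls, where

$$
\begin{aligned}
F(u)={}&\int_0^T\sum_{v\in V_c}A_v\,q^v\,(u^v+u^v_{ref}-1)\,dt\\
&+\eta_p\sum_{e\in E}\Big(\max_{t,x}\,(p_{\min}-p^e)_++\max_{t,x}\,(p^e-p_{\max})_+\Big).
\end{aligned}
$$

The constants $A_v$, $\eta_p$ and $\gamma$ are positive. This is the problem of [4, Theorem 9.3].

## 5. The optimal controls vanish near the terminal time

**Property 5.1.** A component $y$ of a feasible control has Property 5.1 if there are $j\in\{1,\dots,n-1\}$ and $t_0\in I^j$ with $t_0\ge T-T_0$ such that the following holds for $t_s=jT/n$ and $I_0=(t_0,t_s)$. Either $y=0$ on $I_0$, or

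$$
\|y''\|_{I_0}<\|y''\|_{I^j}\qquad\text{and}\qquad\|y'\|_{I_0}<\varepsilon. \tag{5.1}
$$

**Remark 5.2.** Property 9.1 of [4] asks for more. It also requires $\frac{j-1}{n}T\ge T-T_0$ and $I_0\subset[T_0,T)$. In the case (5.1) it requires in addition that

$$
\|y\|_{I_0}\le\|y\|_{I^{j+1}}\qquad\text{or}\qquad\|y\|_{(\frac{j-1}{n}T,\frac{t_0+t_s}{2})}<\|y\|_{I^j}. \tag{5.2}
$$

Hence the following theorem contains [4, Theorem 9.3], read componentwise.

**Theorem 5.3.** *Let $T>T_0$, and let $u$ solve $\mathbf P_{\rm dyn}(T)$ with*

$$
\gamma>\gamma_0:=T_0\sum_{v\in V_c}A_v\big[C_c(\varepsilon_v^{\max}-1)+M\big]+2|E|\,\eta_pC_c .
$$

*Then every component of $u$ that has Property 5.1 vanishes on the corresponding interval $[t_s,T]$. If all components have the property, possibly with different $j$ and $t_0$, then $u=0$ on $[T-T/n,\,T]$.*

We first record the effect of changing a control after the time $T-T_0$.

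**Lemma 5.4.** *Let $u$ be feasible. Let $\tilde u\in W^{2,\infty}(0,T)^N$ satisfy (3.1) and (3.2) and agree with $u$ on $[0,T-T_0]$. Then $\tilde u$ is feasible, and $F(\tilde u)-F(u)\le\gamma_0\|\tilde u-u\|_\infty$.*

**Proof.** The two controls generate the same state on $[0,T-T_0]$, so (3.3) holds for $\tilde u$. They have the same value and derivative at $T-T_0$, so the well-posedness result applies to both from that time on. Thus $\tilde u$ is feasible and (3.4) holds on $[T-T_0,T]$.

Put $d=\|\tilde u-u\|_\infty$. Each of the $2|E|$ maxima in $F$ changes by at most $C_cd$. The integrand for the compressor $v$ changes only on $[T-T_0,T]$, and there by

$$
A_v\big[(\tilde q^v-q^v)(\tilde u^v+u^v_{ref}-1)+q^v(\tilde u^v-u^v)\big]\le A_v\big[C_c(\varepsilon_v^{\max}-1)+M\big]d .
$$

Summation gives the assertion. ∎

**Proof of Theorem 5.3.** Let $y$ be a component with Property 5.1, and suppose that $m=\|y\|_{(t_s,T)}>0$. Property 5.1 is preserved when $t_0$ moves towards $t_s$, and by continuity $\|y\|_{(t_0,T)}$ then tends to $m$. Since $\gamma>\gamma_0$, we may therefore assume that

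$$
\gamma_0\|y\|_{(t_0,T)}<\gamma m. \tag{5.3}
$$

Fix any smooth $\chi:[0,T]\to[0,1]$ with $\chi=0$ on $[0,t_0]$ and $\chi=1$ on $[t_s,T]$. Let $\tilde u$ be the control $u$ with $y$ replaced by

$$
\tilde y=(1-\lambda\chi)\,y,\qquad 0<\lambda<1 .
$$

As $\lambda\to0$ we have $\tilde y\to y$ in $W^{2,\infty}$. So we can fix $\lambda$ such that

$$
\|\tilde y''\|_{I_0}\le\|y''\|_{I^j},\qquad\|\tilde y'\|_{I_0}\le\varepsilon. \tag{5.4}
$$

This follows from the strict inequalities (5.1), and it is trivial if $y=0$ on $I_0$.

The value $\tilde y(t)$ always lies between $0$ and $y(t)$. Moreover, $\tilde y=y$ before $I_0$ and $\tilde y=(1-\lambda)y$ after $I_0$. Together with (5.4), this has two consequences. First, $\tilde u$ satisfies (3.1) and (3.2), so Lemma 5.4 applies. Second, no term of (4.1) with $k\le j$ increases, while the terms with $k>j$, whose sum is at least $m$, are multiplied by $1-\lambda$. Hence, by (5.3),

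$$
J(\tilde u)-J(u)\le\lambda\big(\gamma_0\|y\|_{(t_0,T)}-\gamma m\big)<0 .
$$

This contradicts the optimality of $u$. ∎

**Remark 5.5.** One may instead use the maximum norm of $\mathbb R^N$ both in Property 5.1 and in the regularization term, which is then (4.1) with $y=u$. The same proof, with $y=u$, gives $u=0$ on $[t_s,T]$.

If the maximum norm is used in Property 5.1 only, Theorem 5.3 still applies to every component that vanishes on $I_0$ or has the largest curvature on $I^j$. The next section shows that the other components need not vanish.

## 6. The property has to be imposed componentwise

In [4], the inequality $\tilde A\le A_{opt}$ for a sum over components is deduced from the curvature bound (9.17). This step needs that bound for each component. We show that the restriction is not a defect of the method.

**Proposition 6.1.** *There is an instance of $\mathbf P_{\rm dyn}(T)$, with two pipes, one compressor and $n>T/T_0$, such that for all large $\gamma$ some optimal control has the following properties. As a vector with the maximum norm, it satisfies all conditions of Property 5.1 and Remark 5.2. One of its components is a nonzero constant.*

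Here we use the existence of optimal controls [4, Theorem 8.2] and three further standard facts about the solutions of Section 3. Their $C^1$-distance from the stationary state is $O(\varepsilon)$, they have finite speed of propagation, and (3.4) also holds with both sides restricted to a shorter interval $[t_1,t]$.

**Proof.** *The data.* Take the pipes $[-8,0]$ and $[0,8]$, with a compressor at $0$ whose inlet is on the left. The control is $u=(y,z,w)$, where $y$ acts at the compressor, $z$ on the pressure at $-8$, and $w$ on the flow rate at $8$. Let

$$
a=\theta^e=A_v=R_v=u^v_{ref}=\varepsilon_v^{\min}=1,\qquad \varepsilon_v^{\max}=1+\kappa\varepsilon,\qquad\kappa=\tfrac1{100},
$$

$$
(p_{ref},q_{ref})=(1,0),\qquad T=\tfrac12,\qquad T_0=\tfrac14,\qquad n=4 .
$$

Let $\varepsilon$ be sufficiently small, and take $p_{\min}=\frac12$, $p_{\max}=2$. Then the pressure penalty vanishes, $F(u)=\int_0^Tq^vy\,dt$, and (3.1) reads $0\le y\le\kappa\varepsilon$.

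Choose smooth functions $f,g:\mathbb R\to[0,\kappa]$ as follows:

- $f$ is supported in $[\frac18,2]$, is nondecreasing on $[0,\frac12]$, and satisfies $|f'|\le f'(\frac14)=\frac54$;
- $g=\kappa$ for $x\le-6$, $g=0$ for $x\ge-4$, and $|g'|\le\kappa$.

With $\nu=q/\rho$ and the Riemann invariants $r_\pm=\nu\pm\ln\rho$, prescribe

$$
r_\pm(0,x)=\varepsilon f(\mp x)\pm\varepsilon g(x).
$$

This initial state lies within distance $\varepsilon$ of the stationary state in $C^1$.

*Step 1: The boundary controls.* Compatibility gives $z(0)=c:=e^{\kappa\varepsilon}-1$ and $z'(0)=0$. With $Z=\|z''\|_{(0,T)}$ we obtain $z\ge c-Z/8$, and therefore

$$
\|z\|_n\ge Z+4(c-Z/8)\ge4c=\|c\|_n .
$$

The wave speeds are below $2$, so $z$ and $w$ affect only points within distance $1$ of the outer ends. For $z\equiv c$ and $w\equiv0$ the state there stays constant. Passing to these constants thus preserves feasibility and does not increase $J$. From now on, $z\equiv c$ and $w\equiv0$.

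*Step 2: The waves at the compressor.* Equation (2.1) becomes

$$
\partial_tr_\pm+(\nu\pm1)\,\partial_xr_\pm=-\tfrac12\nu|\nu| .
$$

Integration along a characteristic $X(t,\xi)$ shows that $r_\pm$ changes by $O(\varepsilon^2)$. Differentiate the integrated identity with respect to the starting point $\xi$, and use $X_\xi=\exp\int\nu_x\,dt=1+O(\varepsilon)$. This shows that $\partial_xr_\pm$ also changes by $O(\varepsilon^2)$, and so does $\partial_tr_\pm=\mp\partial_xr_\pm+O(\varepsilon^2)$.

Consequently both incoming invariants at the compressor equal $\varepsilon f(t)+O(\varepsilon^2)$. The node conditions $\rho_{out}=(1+y)\rho_{in}$ and $\nu_{in}=(1+y)\nu_{out}$ then give

$$
r_\pm(t,0\pm)=\varepsilon f(t)+y(t)+O(\varepsilon^2),\qquad q^v(t)=\varepsilon f(t)+\tfrac12y(t)+O(\varepsilon^2). \tag{6.1}
$$

These relations also hold after one differentiation in $t$, and the errors are uniform in the control.

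*Step 3: A feasible control exists.* Let $\varphi$ be smooth, with $\varphi=0$ near $0$, $\varphi=\kappa$ on $[\frac18,T]$ and $0\le\varphi'\le\frac12$. The function $y=\frac35\varepsilon(\varphi-f)$ is compatible with the initial state and satisfies (3.1), (3.2) and $|\varepsilon f'+y'|\le\varepsilon/2$.

By Step 2, the following bounds hold on each pipe for $t\le\frac14$, up to $O(\varepsilon^2)$. The invariant that moves towards the compressor has a time derivative of modulus at most $5\varepsilon/4$. For the other invariant the bound is $\varepsilon/2$. Both invariants have modulus at most $2\kappa\varepsilon$. Hence $|p_t|,|q_t|\le7\varepsilon/8+O(\varepsilon^2)$, and (3.3) holds. It follows that an optimal control $u=(y,c,0)$ exists.

*Step 4: The optimal control may be taken to be a parabolic arc followed by zero.* Put $\alpha=y(\frac14)$ and $\beta=-y'(\frac14)$. By (3.3) and (6.1),

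$$
\tfrac54\varepsilon-\tfrac12\beta+O(\varepsilon^2)=(q^v)'(\tfrac14)\le\varepsilon ,
$$

so $\beta\ge\varepsilon/3$. Since $y\ge0$, we have $\alpha>0$. Moreover, $\tau:=2\alpha/\beta\le6\kappa<\frac18$. Define

$$
\bar y=y\ \text{ on }[0,\tfrac14],\qquad \bar y(\tfrac14+s)=\alpha\,(1-s/\tau)_+^2\ \text{ for }0\le s\le\tfrac14 .
$$

By Lemma 5.4, the control $\bar u=(\bar y,c,0)$ is feasible.

Let $\delta=\|y''\|_{I^3}-2\alpha/\tau^2$ and $d(s)=(y-\bar y)(\frac14+s)$. On $[0,\tau]$, the function $d(s)-\delta s^2/2$ is concave, with value and slope zero at $0$. It is therefore nonincreasing. Since $d(\tau)\ge0$, we get

$$
0\ge d(s)-\delta s^2/2\ge-\delta\tau^2/2 .
$$

Thus $\delta\ge0$ and $|d|\le\delta$ on $[0,\tau]$.

By (3.4), replacing $y$ with $\bar y$ raises the compressor cost on $[\frac14,\frac14+\tau]$ by at most $C\delta$, where $C$ does not depend on $\gamma$. At later times $\bar y=0$, while $q^vy\ge0$ by (6.1) and $f\ge f(\frac14)>0$. Finally, $\|\bar y\|_n\le\|y\|_n-\delta$. Hence

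$$
J(\bar u)\le J(u)+(C-\gamma)\delta ,
$$

and $\bar u$ is optimal for every $\gamma\ge C$.

Now take $j=3$ and $t_0=\frac14+\tau$. Then $\frac{j-1}{n}T=T-T_0$ and $I_0\subset[T_0,T)$. We have $\bar u=(0,c,0)$ on $[t_0,T]$, whereas $\|\bar y''\|_{I^3}>0$. So the vector $\bar u$ satisfies (5.1) and the first inequality in (5.2). Its second component is the constant $c>0$. ∎

## 7. Conclusion

Under Property 5.1, the vanishing of an optimal control component near the terminal time follows from one variation and the continuity of that component. The threshold $\gamma_0$ is explicit in the well-posedness constants and does not depend on $T$ or $n$. The additional alternatives (5.2) of [4] are not needed. For the regularization term in (4.2), however, a condition on the norm of the whole control vector cannot replace the conditions on its components.
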